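# Differentially Private Non-convex Minimization with Noisy Gradients: Optimal Excess Risk and Critical Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well gradient perturbation can globally minimize a smooth non-convex empirical risk under differential privacy (DP). With $n$ records, composition lets an $(\epsilon,\delta)$-DP algorithm observe Gaussian-perturbed gradients of total precision $N\asymp n^2\epsilon^2/\log(1/\delta)$. For every fixed dimension $d$, we determine the best excess risk of such algorithms up to constant factors. It is $N^{-1/2}$ for $d=1$, $\sqrt{\log N/N}$ for $d=2$, and $N^{-2/(d+2)}$ for $d\ge3$. If Hessians or any other linear statistics of the loss may be perturbed, the critical dimension moves from 2 to 4, and the rate above it becomes $N^{-2/d}$. We also show that private gradient Langevin dynamics has worst-case excess risk $\Omega(1/\log N)$, which contradicts a polynomial bound stated by Wang, Chen and Xu (2019). The rate $(n\epsilon)^{-2/3}$ that they proposed as an ideal target is attainable by gradient perturbation exactly when $d\le4$.

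## 1. Introduction

Models are often trained on personal records, and differential privacy (Dwork et al., 2006) is the standard way to limit what they reveal. For Empirical Risk Minimization (ERM), the usual method adds Gaussian noise to gradients and sums the privacy cost over the iterations. This is essentially optimal for convex losses (Bassily et al., 2014).

Wang, Chen & Xu (2019) asked whether the same method can control the excess risk of a non-convex loss. They proved that a private Langevin algorithm, DP-GLD, has excess risk of order roughly $1/\log n$ in fixed dimension. They also stated an improvement to $(n\epsilon)^{-\tau}$, with an unspecified $\tau>0$, for a randomly chosen iterate. They left an explicit or tighter bound as an open problem, and named $(n\epsilon)^{-2/3}$ as the ideal outcome. The exponential mechanism achieves $\tilde O(d/(n\epsilon))$, but it does not work through noisy gradients. This leads to our first question.

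**What is the smallest excess risk attainable from noisy gradients, however they are chosen and combined?**

The same paper perturbs Hessians in order to recognize local minima, and later algorithms perturb gradient differences. Both are linear statistics of the loss, so there is a second question.

**Do noisy Hessians, or any other linear statistics, help to find a global minimum?**

We answer both questions. Our contributions are as follows.

- We prove that DP-GLD has worst-case excess risk $\Omega(1/\log N)$ at every temperature, for both the last and a random iterate (Theorem 1).
- We give an algorithm and a lower bound that match up to constants (Theorems 3 and 4), with the rates below. In the critical dimension, the optimal rate cannot be reached with queries fixed in advance.

| Perturbed quantity | Low dimension | Critical dimension | High dimension |
|---|---|---|---|
| Gradients | $N^{-1/2}$ ($d=1$) | $\sqrt{\log N/N}$ ($d=2$) | $N^{-2/(d+2)}$ ($d\ge3$) |
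| Any linear statistic | $N^{-1/2}$ ($d\le3$) | $\sqrt{\log N/N}$ ($d=4$) | $N^{-2/d}$ ($d\ge5$) |

All proofs are in the Supplementary Material that follows the references.

## 2. Related Work

Ganesh, Liu, Oh & Thakurta (2023) obtained polynomial-time excess risk bounds comparable to the $1/\log n$ rate without assuming smoothness. Ganesh, Thakurta & Upadhyay (2023) showed that $\tilde O(d/(n\epsilon))$ is essentially optimal for unrestricted private algorithms. Our results concern the restricted class of methods that perturb linear statistics, for which we know of no earlier minimax rate for the global excess risk. Linearity matters here: Gaussian noise on nonlinear queries suffices for nearly optimal private selection (Leeman & Manurangsi, 2025).

Without privacy, global minimization of a smooth function with $N$ queries has rate $N^{-2/d}$ for an exact oracle (Nemirovski & Yudin, 1983). For noisy function values the rate is $N^{-2/(d+4)}$ up to logarithms (see Wang, Balakrishnan & Singh, 2018). Derivative data are known to lower the effective dimension in regression (Hall & Yatchew, 2007). The error of reconstruction from noisy differences on a lattice is known to change behavior at dimension two (Barooah & Hespanha, 2007). The last two works concern estimation with a fixed design, whereas we study optimization with an adaptive one.

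Several of our tools are standard. Removing a union-bound logarithm by adaptive sampling goes back to Even-Dar et al. (2006) and Audibert & Bubeck (2009), for independent arms. Our errors are correlated across all scales, and we handle this by sampling according to a dyadic maximal function. We also use averaged Taylor polynomials (Brenner & Scott, 2008), the dyadic Carleson embedding argument, and the change of measure from bandit lower bounds (Auer et al., 2002). Theorem 1 rests on the classical metastability of Langevin dynamics (see Tzen et al., 2018).

## 3. Preliminaries

**Definition 1** (Differential Privacy (Dwork et al., 2006)). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)+\delta$ for every event $S$ and all datasets $D,D'$ differing in one record.

**Problem Setting.** For $D=(z_1,\dots,z_n)$, let
$$\hat L(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad F(w)=\hat L(w)+\frac\lambda2\|w\|^2 .$$
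The excess empirical risk of an output $w$ is $\mathrm{Err}(w)=\mathbb EF(w)-\min_{\mathbb R^d}F$. We use the assumption of Wang, Chen & Xu (2019), omitting their bound on $\ell(0,z)$ because additive constants play no role.

**Assumption 1.** We have $\lambda>0$, and every $\ell(\cdot,z)$ is twice differentiable on $\mathbb R^d$, with $\|\nabla\ell\|\le L$ and $\|\nabla^2\ell\|_{\rm op}\le M$.

Our lower bounds assume $M>\lambda$, since otherwise $F$ is convex. Throughout, $c$ and $C$ are positive constants that depend only on $d,L,M,\lambda$ and may change from line to line.

**Definition 2** (Queries). Let
$$\|g\|_{(1)}=\sup\|\nabla g\|,\qquad \|g\|_{(2)}=\max\Big\{\|g\|_{(1)},\ \frac LM\sup\|\nabla^2g\|_{\rm op}\Big\}.$$
A *query of order* $q\in\{1,2\}$ is a linear map $\Lambda$ from functions to a Euclidean space such that $\|\Lambda g\|\le\|g\|_{(q)}$.

The gradient at a point has order 1. Suitably scaled Hessians and gradient differences have order 2. More generally, any linear statistic of $\hat L$ has order 2 once it is scaled to have sensitivity $2L/n$ over the losses of Assumption 1.

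**Definition 3** (Budget). An *algorithm of order $q$ with budget $N$* sees the data only through answers $\Lambda_t\hat L+\mathcal N(0,\sigma_t^2I)$ to queries of order $q$. It chooses $\Lambda_t$ and $\sigma_t$ adaptively, subject to $\sum_t\sigma_t^{-2}\le N$ on every run. It may use any finite cap on the number of queries and unlimited computation.

**Lemma 1** (Bun & Steinke, 2016; Feldman & Zrnic, 2021). Such an algorithm is $\rho$-zero-concentrated DP with $\rho=2L^2N/n^2$, and hence $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. In particular, for $\epsilon\le\log(1/\delta)$ it is $(\epsilon,\delta)$-DP when
$$N=\frac{n^2\epsilon^2}{32L^2\log(1/\delta)}.\tag{1}$$

Noisy gradient descent has order 1 under any schedule of step sizes, temperatures, momentum and restarts. We assume $N\ge2$ from now on.

## 4. Excess Risk of Gradient Langevin Dynamics

DP-GLD runs $T$ steps of
$$w_k=w_{k-1}-\eta\nabla F(w_{k-1})+\sqrt{2\eta/\beta}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d).\tag{2}$$
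It has order 1 and budget $N=\beta\eta T/2$. The step size of Wang, Chen & Xu (2019) makes this equal to (1) up to a constant.

**Theorem 1.** Let $M>\lambda$, and let $w_0$ have any data-independent distribution. For all $\beta>0$, $T\ge1$ and $0<\eta\le1/M$ with $\beta\eta T/2=N$, there are a loss satisfying Assumption 1 and a dataset such that
$$\mathrm{Err}(w_T)\ge\frac{c}{\log N}\quad\text{and}\quad \mathrm{Err}(w_j)\ge\frac c{\log N},$$
where $j$ is uniform on $\{1,\dots,T\}$.

**Remark 1.** Theorem 3 of Wang, Chen & Xu (2019) asserts a polynomial rate for $w_j$ as $T\to\infty$, on the grounds that a constant $C(d,\beta)$ grows polynomially in $\beta$. Since $\eta\to0$ in that limit, Theorem 1 applies and rules this out. The instance in the second case of our proof does not depend on $\beta$ or $N$, and it forces $C(d,\beta)\ge e^{\Omega(\beta)}$. Their $1/\log n$ bound is unaffected, and is tight up to $\log\log n$ factors.

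## 5. Finding an Approximate Global Minimum from Noisy Derivatives

Polynomial rates are available to an algorithm that stores its observations and integrates them. We show that the optimal rate is
$$R_q(N)=\begin{cases}N^{-1/2},& d<2q,\\ \sqrt{\log N/N},&d=2q,\\ N^{-2/(d+4-2q)},&d>2q.\end{cases}$$

### 5.1. Upper Bound

Every minimizer of $F$ lies in $Q=[-L/\lambda,L/\lambda]^d$. We normalize volume so that $|Q|=1$ and split $Q$ dyadically down to level $J$. The $K=2^{dJ}$ cubes of level $J$ are the *leaves*, and $\mathcal G$ is the set of their centers. We write $u_j(x)$ for the level-$j$ cube containing $x$.

**Representing $F$ by its derivatives.** For a cube $u$, let $P_u(x)$ be the average over $y\in u$ of $F(y)$ if $q=1$, and of $F(y)+\langle\nabla F(y),x-y\rangle$ if $q=2$. Let $v$ be the parent of $u$, let $s$ be the side length of $v$, and let $o$ be their common corner. For $y\in v$, define
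$$\kappa_u(x,y)=-\frac1{|v|}\left(\int_{\max\{1/2,\ \|y-o\|_\infty/s\}}^1\frac{dt}{t^{d+1}}\right)\cdot\begin{cases}y-o,&q=1,\\(x-y)(y-o)^\top,&q=2,\end{cases}$$
and set $\kappa_u(x,y)=0$ for $y\notin v$. Lemma 2 below shows that
$$P_u(x)-P_v(x)=\int_v\langle\kappa_u(x,y),\nabla^qF(y)\rangle\,dy.\tag{3}$$

**Layers of measurements.** To *measure layer $r$* on a leaf, draw $4^rk$ independent uniform points $y$ in it, where $k$ is set in Algorithm 1. At each point make one query with $\sigma=1$: the gradient if $q=1$, and $L/(M\sqrt d)$ times the Hessian if $q=2$. Rescaling and adding the known regularizer gives an unbiased estimate $g(y)$ of $\nabla^qF(y)$. Once layer $r$ has been measured on all of $v$, we estimate (3) by
$$\hat\Delta^r_u(x)=\frac1{4^rkK}\sum_{y\text{ in layer }r}\langle\kappa_u(x,y),g(y)\rangle .$$

**Where to measure.** The algorithm repeatedly picks the point that currently looks best, and measures more accurately where its picks accumulate. Let $m_t(v)$ be the number of picks in $v$ before round $t$, divided by $K$. The *rank* $r_t(v)$ is the largest integer $r\ge1$ such that some dyadic cube $v'\supseteq v$ has
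$$m_t(v')\ge8^r|v'|.$$
If there is no such $r$, the rank is $0$. Ranks never decrease with time or when we pass to a subcube.

---
**Algorithm 1** DP Multiscale Follow-the-Leader

**Input:** order $q$ and budget $N$.

1. Set $J=\lfloor\log_2(N/4)/\max\{4,d+4-2q\}\rfloor$. If $J<1$, return $0$.
2. Set $K=2^{dJ}$ and $k=\lfloor N/(4K)\rfloor$.
3. If $q=1$, set $\hat g=0$. If $q=2$, let $\hat g$ be the average of $\lfloor N/2\rfloor$ noisy gradients of $F$, taken with $\sigma=1$ at independent uniform points of $Q$.
4. For $t=1,\dots,K$:
   - For each $r\ge0$, measure layer $r$ on every leaf of rank at least $r$ where it has not yet been measured.
   - Pick $x_t\in\mathcal G$ minimizing $\hat F_t(x)=\langle\hat g,x\rangle+\sum_{j=1}^J\hat\Delta^{\,r_t(u_{j-1}(x))}_{u_j(x)}(x)$.
5. Return $x_t$ for a uniformly random $t$.
---

**Theorem 2.** Algorithm 1 makes at most $N$ queries, each with $\sigma=1$. It therefore has order $q$ and budget $N$, and is $(\epsilon,\delta)$-DP under the conditions of Lemma 1. It uses $C\cdot\mathrm{poly}(n,N)$ arithmetic operations and derivative evaluations, with degree independent of $d$.

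**Theorem 3.** Under Assumption 1, the output of Algorithm 1 satisfies $\mathrm{Err}\le C\,R_q(N)$.

**Remark 2.** The algorithm uses no confidence bonus. The true minimizer is a fixed point, so its estimate is accurate without a union bound. A region that looks good because of noise attracts picks, and the picks replace its data by a more accurate layer. Each layer can therefore mislead only a small share of the picks.

### 5.2. Lower Bound

**Theorem 4.** Let $M>\lambda$. For every algorithm of order $q$ with budget $N$, each of the following holds on some instance satisfying Assumption 1 whose $n$ records are identical.

1. $\mathrm{Err}\ge c\,R_q(N)$.
2. If $d=2q$ and the queries and noise levels are chosen before any answer is seen, then $\mathrm{Err}\ge c\log N/\sqrt N$.
3. If $d\ge2$ and $N\le2^d/(4L^2)$, then $\mathrm{Err}\ge c_0$, where $c_0>0$ depends on $L,M,\lambda$ but not on $d$.

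**Remark 3.** For fixed $\delta$, the target $(n\epsilon)^{-2/3}$ is $N^{-1/3}$. It is thus attainable with gradients exactly when $d\le4$, and with linear statistics exactly when $d\le6$. No exponent $\tau>0$ works in all dimensions. The rate of the exponential mechanism is matched up to logarithms exactly when $d\le2q$. Part 3 shows that, for constant $\epsilon$, the condition $\log n=\Omega(d)$ in the analysis of DP-GLD is needed by every algorithm in these classes.

**Remark 4.** The hard datasets are samples from point masses, so Theorem 4 also holds for the population risk. Conversely, Dudley's entropy bound on $Q$ shows that Algorithm 1 has excess population risk at most $C(R_q(N)+n^{-1/2})$. Also, Algorithm 1 uses only unit-variance queries at single points. Hence $R_1(N)$ is the minimax rate of non-private global minimization from $N$ gradients with standard Gaussian noise.

**Remark 5.** On identical records, a minibatch gradient equals the full gradient. Theorem 4 therefore covers DP-SGD under the moments accountant (Abadi et al., 2016), whose budget is also of order (1). It does not cover nonlinear operations on the data, such as clipping below $L$ or the sparse vector technique. Analyses that hide the iterates (Chien & Li, 2025; Bertazzi et al., 2025) may justify a larger $N$ than (1), and the theorem then applies with that $N$.

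## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. *CCS*, 2016.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Barooah, P. and Hespanha, J. P. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, 2007.

Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

Bertazzi, A., Johnston, T., Roberts, G. O., and Durmus, A. Differential privacy guarantees of Markov chain Monte Carlo algorithms. *ICML*, 2025.

Brenner, S. C. and Scott, L. R. *The Mathematical Theory of Finite Element Methods*. Springer, 2008.

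Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

Chien, E. and Li, P. Convergent privacy loss of Noisy-SGD without convexity and smoothness. *ICLR*, 2025.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

Feldman, V. and Zrnic, T. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

Ganesh, A., Liu, D., Oh, S., and Thakurta, A. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. arXiv:2302.09699, 2023.

Ganesh, A., Thakurta, A., and Upadhyay, J. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585, 2023.

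Hall, P. and Yatchew, A. Nonparametric estimation when data on derivatives are available. *Ann. Statist.*, 2007.

Leeman, E. and Manurangsi, P. Nearly-optimal private selection via Gaussian mechanism. Preprint, 2025.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Tzen, B., Liang, T., and Raginsky, M. Local optimality and generalization guarantees for the Langevin algorithm via empirical metastability. *COLT*, 2018.

Wang, D., Chen, C., and Xu, J. Differentially private empirical risk minimization with non-convex loss functions. *ICML*, 2019.

Wang, Y., Balakrishnan, S., and Singh, A. Optimization of smooth functions with noisy observations: Local minimax rates. *NeurIPS*, 2018.

# Supplementary Material

## A. A Flat Landscape and Its Perturbations

All our hard datasets consist of $n$ copies of one record, so it suffices to specify one loss function.

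Let $R_0=L/(3\lambda)$, and let $B$ be the open ball of radius $R_0$ about the origin. Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(t)=\min\{1,(2-t/R_0)_+\}$. Set
$$\ell_0(w)=-\lambda\chi(\|w\|),\qquad F_0(w)=\ell_0(w)+\tfrac\lambda2\|w\|^2 .$$
Then $\|\nabla\ell_0\|\le L/2$ and $\|\nabla^2\ell_0\|_{\rm op}\le\lambda$. Moreover $F_0\ge0$ everywhere and $F_0=0$ on $B$.

Call a $C^2$ function $b$ *admissible* if it is supported in $B$, $\|\nabla b\|\le L/2$ and $\|\nabla^2b\|_{\rm op}\le M-\lambda$. For such $b$, the losses $\ell_0\pm b$ satisfy Assumption 1.

For a cube $u$, let $3u$ be the open concentric cube with three times the side length. Fix a cube $Q_0$ such that the closure of $3Q_0$ lies in $B$, and let $\mathcal Q_j$ be its dyadic subcubes of level $j$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-\frac32,\frac32)$, and has $\psi'\ne0$ wherever $0<\psi<1$. For a cube $u$ with center $p$ and side $s$, put $\phi_u(w)=\prod_i\psi((w_i-p_i)/s)$. A point lies in $3u$ for at most $3^d$ cubes $u\in\mathcal Q_j$. Hence
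$$\Big\|\sum_{u\in\mathcal Q_j}c_u\phi_u\Big\|_{(q)}\le C2^{qj}\qquad\text{whenever all }|c_u|\le1.\tag{4}$$

## B. Proof of Theorem 1

Let $C_1$ be a large constant, fixed in Case 2.

**Case 1: $\beta\le C_1\log N$.** Take $\ell=0$. Given $w_0$, each coordinate of $w_j$ has variance
$$\frac{2\eta}\beta\sum_{i=0}^{j-1}(1-\eta\lambda)^{2i}\ge\frac{1-e^{-2\lambda\eta j}}{\lambda\beta}.$$
For $j\ge T/2$ we have $\eta j\ge N/\beta\ge1/C_1$. So $\mathbb EF(w_j)\ge c/\beta\ge c/\log N$, while $\min F=0$. This covers the last iterate and at least half of all iterates.

**Case 2: $\beta>C_1\log N$.** We hide the minimum inside a hill. Among two cubes of $\mathcal Q_4$ with disjoint triples, choose $u$ with $\Pr(w_0\notin3u)\ge1/2$, and condition on this event. Choose $u'\in\mathcal Q_6$ with $3u'\subset u$. Let
$$U=a\phi_u,\qquad \ell=\ell_0+U-2a\phi_{u'},$$
where the constant $a>0$ is small enough that $U$ and $U-2a\phi_{u'}$ are admissible. Then $\min F=-a$, and $F=F_0+U\ge0$ outside $u$. Let $\tau$ be the first index with $U(w_\tau)\ge a/2$.

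Consider a point $w$ with $U(w)<a/2$, and write $m=w-\eta\nabla F(w)$ and $g=\|\nabla U(w)\|$. We claim that
$$U(m)\le U(w)-\tfrac\eta2g^2,\qquad\|\nabla U(m)\|\le2g.\tag{5}$$
If $w\in B$, then $\nabla F(w)=\nabla U(w)$, and (5) follows from $M$-smoothness and $\eta\le1/M$. If $w\notin B$, then $\nabla F(w)$ is radial with norm at most $\lambda(\|w\|-R_0)$. Since $\eta\lambda\le1$, we get $m\notin B$, and every term in (5) vanishes.

Let $\zeta\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=2\eta/\beta$, and let $\gamma=\beta/32$. Then $\gamma M\varsigma^2=\eta M/16\le1/16$. Smoothness gives $U(m+\zeta)\le U(m)+\langle\nabla U(m),\zeta\rangle+\frac M2\|\zeta\|^2$. A Gaussian integral and (5) now yield
$$\mathbb Ee^{\gamma U(m+\zeta)}\le\frac{e^{\gamma U(m)}}{(1-\eta M/16)^{d/2}}\exp\Big(\frac{\gamma^2\varsigma^2\|\nabla U(m)\|^2}{2(1-\eta M/16)}\Big)\le e^{\gamma U(w)}\exp\Big(\frac{\eta dM}{16}-\frac{\eta\gamma g^2}4\Big).$$

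On the compact set $\{a/4\le U\le a/2\}$ we have $g\ge c$, so the last factor is at most $1$ when $C_1$ is large. Where $U<a/4$, the expected increase of $e^{\gamma U}$ is at most $C\eta e^{\gamma a/4}$. Summing up to time $\min\{\tau,T\}$ gives
$$e^{\gamma a/2}\Pr(\tau\le T)\le1+C\eta Te^{\gamma a/4}.$$
Since $\eta T=2N/\beta$ and $\gamma>C_1\log N/32$, a large $C_1$ makes $\Pr(\tau\le T)\le1/2$. So with overall probability at least $1/4$, every iterate has $F\ge0$. Both outputs then have $\mathrm{Err}\ge a/4\ge c/\log N$. ∎

## C. Proofs of Theorems 2 and 3

If $J<1$, then $N\le C$ and both theorems are trivial. Otherwise $K\le N/4$, because $d\le\max\{4,d+4-2q\}$. Hence $k\ge1$ and $N/8\le kK\le N/4$.

**Proof of Theorem 2.** For $r\ge1$, the maximal cubes with $m_K(v)\ge8^r|v|$ are disjoint, so their total volume is at most $8^{-r}$. Layer $r$ is therefore measured on at most $8^{-r}K$ leaves. The number of queries is at most
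$$\frac N2+\sum_{r\ge0}8^{-r}K\cdot4^rk\le N.$$
Privacy follows from Lemma 1. There are $K\le N$ rounds, and each evaluates $KJ$ sums of at most $N$ terms. ∎

**Lemma 2.** Identity (3) holds. If $u$ has level $j$, then $\kappa_u(x,y)$ is affine in $x$, and $\|\kappa_u(x,y)\|\le C2^{j(d-q)}$ for $x\in v$.

*Proof.* Put $y_t=o+t(y-o)$. If $y$ is uniform on $v$, then $y_{1/2}$ is uniform on $u$. We have
$$\frac d{dt}F(y_t)=\langle\nabla F(y_t),y-o\rangle,$$
$$\frac d{dt}\big[F(y_t)+\langle\nabla F(y_t),x-y_t\rangle\big]=(x-y_t)^\top\nabla^2F(y_t)(y-o).$$
Integrating over $t\in[1/2,1]$ and averaging over $y\in v$ gives $P_v(x)-P_u(x)$. Now substitute $y'=y_t$. Then $dy=t^{-d}dy'$ and $y-o=(y'-o)/t$, and a point $y'\in v$ is attained exactly when $t\ge\|y'-o\|_\infty/s$. This is (3). The bound follows from $|v|=2^{-d(j-1)}$ and $\mathrm{diam}(v)\le C2^{-j}$. ∎

Each layer is measured at most once on each leaf. For the analysis we may therefore draw all points and answers in advance, for all layers and leaves. For $x\in Q$, define
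$$S_j^r(x)=\sum_{i=1}^j\Big[\hat\Delta^r_{u_i(x)}(x)-\big(P_{u_i(x)}(x)-P_{u_{i-1}(x)}(x)\big)\Big],\qquad Z^r(x)=\max_{0\le j\le J}|S_j^r(x)|.$$
These quantities do not depend on the algorithm's choices. Let
$$v_j=2^{-dj}\Big(\sum_{i=1}^j2^{i(d-q)}\Big)^2,\qquad V=\sum_{j=1}^Jv_j .$$
If $d>q$, then $v_j\le C2^{j(d-2q)}$. If $d\le q$, then $v_j\le j^22^{-dj}$. Hence $V\ge c$ and
$$V\le C\cdot\begin{cases}1,&d<2q,\\J,&d=2q,\\2^{J(d-2q)},&d>2q.\end{cases}\tag{6}$$

**Lemma 3.** For every fixed $x\in Q$, we have $(\mathbb EZ^r(x)^4)^{1/4}\le C2^{-r}\sqrt{V/N}$.

*Proof.* Write $u_j=u_j(x)$, $n_r=4^rkK$ and $\Gamma_j(y)=\sum_{i\le j}\kappa_{u_i}(x,y)$. By (3), $S^r_j(x)$ is the sum, over the points of layer $r$, of the independent terms $\langle\Gamma_j(y),g(y)\rangle/n_r$, each centered at its mean.

The kernel $\kappa_{u_i}(x,\cdot)$ is supported in $u_{i-1}$. So on the shell $u_{l-1}\setminus u_l$, we have $\Gamma_j=\Gamma_l$ for all $j\ge l$. It follows that
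$$S_j^r(x)=\sum_{l\le j}X_l+Y_j .$$
Here $X_l$ is the centered sum over the shell $u_{l-1}\setminus u_l$ with kernel $\Gamma_l$, and $Y_j$ is the centered sum over $u_j$ with kernel $\Gamma_j$. The shells are disjoint unions of leaves, so the $X_l$ are independent.

For independent centered variables $A_i$, expanding the fourth power gives
$$\mathbb E\Big(\sum_iA_i\Big)^4\le3\Big(\sum_i(\mathbb EA_i^4)^{1/2}\Big)^2.\tag{7}$$
Each of $X_j$ and $Y_j$ has at most $n_r2^{-d(j-1)}$ terms. Also $\mathbb E\|g(y)\|^4\le C$, since $\nabla^qF$ is bounded on $Q$. By Lemma 2 and (7), both $\mathbb EX_j^4$ and $\mathbb EY_j^4$ are at most $C(v_j/n_r)^2$.

Doob's inequality and (7) give $\mathbb E\max_j|\sum_{l\le j}X_l|^4\le C(V/n_r)^2$. Further, $\mathbb E\max_jY_j^4\le\sum_j\mathbb EY_j^4\le C(V/n_r)^2$. The claim follows since $n_r\ge4^rN/8$. ∎

Ranks are monotone along the chain $u_0(x)\supset u_1(x)\supset\cdots$. So the levels at which $\hat F_t(x)$ uses layer $r$ form an interval $(a,b]$, possibly empty. Layer $r$ contributes the error
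$$E^r_t(x)=S^r_b(x)-S^r_a(x),$$
which satisfies $|E_t^r(x)|\le2Z^r(x)$. The next lemma controls this error at the points that the algorithm picks.

**Lemma 4.** For every realization of the measurements and every $r\ge0$,
$$\frac1K\sum_{t=1}^K|E_t^r(x_t)|\le C\,8^{r/4}\Big(\int_QZ^r(x)^4\,dx\Big)^{1/4}.$$

*Proof.* Consider only the rounds $t$ in which the interval $(a,b]$ at $x_t$ is nonempty, and put $e_t=u_b(x_t)$. The function $S^r_b-S^r_a$ is affine on $e_t$. The supremum of the absolute value of an affine function on a cube is at most $C$ times its mean absolute value. Hence
$$|E_t^r(x_t)|\le C\operatorname{avg}_{e_t}Z^r.\tag{8}$$

We claim that every dyadic cube $v$ of level at most $J$ satisfies
$$\frac1K\#\{t:e_t\subseteq v\}\le C8^r|v|.\tag{9}$$
Take the last $t$ with $e_t\subseteq v$. The parent of $e_t$ has rank exactly $r$ in round $t$. So every dyadic cube $v'$ containing that parent has $m_t(v')<8^{r+1}|v'|$. Whether $v$ equals $e_t$ or contains its parent, this gives $m_t(v)<2^d8^{r+1}|v|$. All earlier rounds counted in (9) placed their pick in $v$. The left side of (9) is thus at most $m_t(v)+1/K$, and $1/K\le|v|$. This proves (9).

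Let $Z^*(x)=\max_{0\le j\le J}\operatorname{avg}_{u_j(x)}Z^r$. For $\nu>0$, the set $\{Z^*>\nu\}$ is the disjoint union of the maximal dyadic cubes on which the average of $Z^r$ exceeds $\nu$. Applying (9) to each of them gives
$$\frac1K\#\{t:\operatorname{avg}_{e_t}Z^r>\nu\}\le C8^r\,|\{Z^*>\nu\}|.$$
Multiply by $4\nu^3$, integrate over $\nu$, and apply Doob's inequality for the dyadic filtration:
$$\frac1K\sum_t(\operatorname{avg}_{e_t}Z^r)^4\le C8^r\int_Q(Z^*)^4\le C8^r\int_Q(Z^r)^4 .$$
Hölder's inequality and (8) complete the proof. ∎

**Proof of Theorem 3.** For $x\in\mathcal G$, Taylor's theorem gives $|P_{u_J(x)}(x)-F(x)|\le C4^{-J}$. When $q=1$, this uses that $x$ is the center of its leaf.

The polynomial $P_Q$ is constant if $q=1$, and has slope $\operatorname{avg}_Q\nabla F$ if $q=2$. Let $\zeta$ be $\hat g$ minus the slope of $P_Q$, so that $\mathbb E\|\zeta\|\le C/\sqrt N$. By telescoping,
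$$\Big|\hat F_t(x)-F(x)+P_Q(0)-\langle\zeta,x\rangle-\sum_rE_t^r(x)\Big|\le C4^{-J}.$$

Let $x^*\in\mathcal G$ be nearest to a minimizer of $F$. The gradient vanishes at the minimizer, so $F(x^*)-\min F\le C4^{-J}$. Since $\hat F_t(x_t)\le\hat F_t(x^*)$,
$$F(x_t)-\min F\le C4^{-J}+C\|\zeta\|+\sum_r\big(|E_t^r(x_t)|+2Z^r(x^*)\big).$$
Average over $t$ and take expectations. Lemma 4, Jensen's inequality and Lemma 3 give
$$\mathrm{Err}\le C4^{-J}+C\sqrt{V/N}\sum_{r\ge0}8^{r/4}2^{-r}\le C\big(4^{-J}+\sqrt{V/N}\big).$$
By (6) and $2^J\asymp N^{1/\max\{4,\,d+4-2q\}}$, this is at most $CR_q(N)$. ∎

## D. Proof of Theorem 4

**Lemma 5.** Let $\theta$ be uniform on a finite set, and let each $b_\theta\ge0$ be admissible with maximum $\alpha$. Suppose that

- $\Pr_\theta(b_\theta(w)>0)\le1/4$ for every $w$, and
- $\mathbb E_\theta\|\Lambda b_\theta\|^2\le1/(4N)$ for every query $\Lambda$ of order $q$.

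Then every algorithm of order $q$ with budget $N$ has $\mathrm{Err}\ge\alpha/2$ on one of the losses $\ell_0-b_\theta$.

*Proof.* Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the run under $\ell_0$ and $\ell_0-b_\theta$. The chain rule gives
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\mathbb E_{\mathbb P_0}\sum_t\frac{\mathbb E_\theta\|\Lambda_tb_\theta\|^2}{2\sigma_t^2}\le\frac18 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Under $\mathbb P_0$, the output lies in $\{b_\theta>0\}$ with average probability at most $1/4$. Under $\mathbb P_\theta$, this average is therefore at most $1/2$. Outside that set $F\ge0$, whereas $\min F=-\alpha$. ∎

For Parts 1 and 2, let $\theta$ be uniform on $\mathcal Q_J$, with $J$ chosen below. Let $\theta_j$ be its ancestor of level $j$.

**Lemma 6.** For every query $\Lambda$ of order $q$ and all $i\le j\le J$,
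$$\big|\mathbb E_\theta\langle\Lambda\phi_{\theta_i},\Lambda\phi_{\theta_j}\rangle\big|\le C2^{q(i+j)-dj}.$$

*Proof.* For $u\in\mathcal Q_i$, let $\Phi_u$ be the sum of $\phi_{u'}$ over the cubes $u'\in\mathcal Q_j$ contained in $u$. The expectation equals $2^{-dj}\sum_{u\in\mathcal Q_i}\langle\Lambda\phi_u,\Lambda\Phi_u\rangle$. With independent uniform signs $c_u$, (4) gives
$$\sum_u\|\Lambda\Phi_u\|^2=\mathbb E\Big\|\Lambda\sum_uc_u\Phi_u\Big\|^2\le C4^{qj}.$$
In the same way, $\sum_u\|\Lambda\phi_u\|^2\le C4^{qi}$. Now apply Cauchy–Schwarz. ∎

**Part 1.** Every $b_\theta$ below vanishes outside $3\theta_4$. Hence $\Pr_\theta(b_\theta(w)>0)\le(3/16)^d<1/4$. By (4), it is admissible whenever its coefficient satisfies $a\le c4^{-J}$. In each case, a small enough constant $c$ in the choice of $a$ ensures the hypotheses of Lemma 5.

- *Case $d<2q$.* Take $J=4$ and $b_\theta=a\phi_\theta$ with $a=c/\sqrt N$. Lemma 6 gives $\mathbb E_\theta\|\Lambda b_\theta\|^2\le Ca^2$. So $\mathrm{Err}\ge a/2$.

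- *Case $d>2q$.* Take $J=4+\lceil\log_2N/(d+4-2q)\rceil$ and $b_\theta=a\phi_\theta$ with $a=c4^{-J}$. Lemma 6 gives
$$\mathbb E_\theta\|\Lambda b_\theta\|^2\le Cc^22^{-J(d+4-2q)}\le Cc^2/N.$$
So $\mathrm{Err}\ge a/2$, which is of order $N^{-2/(d+4-2q)}$.

- *Case $d=2q$.* Take $J=4+\lfloor\frac14\log_2N\rfloor$ and $h=J-3$. We spread the well over $h$ scales:
$$b_\theta=a\sum_{j=4}^J\phi_{\theta_j},\qquad a=\frac c{\sqrt{Nh}} .$$
This is admissible because $4^{-J}\ge4^{-4}N^{-1/2}$, and its maximum is $ah$. Lemma 6 gives
$$\mathbb E_\theta\|\Lambda b_\theta\|^2\le Ca^2\sum_{i,j=4}^J2^{-q|i-j|}\le Ca^2h.\tag{10}$$
So $\mathrm{Err}\ge ah/2$, which is of order $\sqrt{\log N/N}$.

**Part 2.** Use the last family with the larger coefficient $a=c/\sqrt N$, which is still admissible. Condition on the algorithm's internal randomness, so that the queries are fixed. By (10), for small $c$, the mutual information between $\theta$ and the answers is at most
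$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le Ca^2hN\le\frac h8\log2 .$$

Call an output $w$ successful if $b_\theta(w)>ah/2$. The sets $3\theta_j$ are nested, so success requires $w\in3\theta_{4+\lfloor h/2\rfloor}$. A fixed $w$ therefore succeeds with probability at most $p=2^{-2-\lfloor h/2\rfloor}$. Fano's inequality bounds the algorithm's success probability by
$$\frac{(h/8)\log2+\log2}{\log(1/p)}\le\frac34 .$$
An unsuccessful output has excess risk at least $ah/2$. So $\mathrm{Err}\ge ah/8$ for some $\theta$, which is of order $\log N/\sqrt N$.

**Part 3.** By a volume argument, the ball of radius $R_0/2$ contains $2^d$ points $p_\theta$ at mutual distance at least $R_0/4$. Put
$$b_\theta(w)=\alpha\big(1-64\|w-p_\theta\|^2/R_0^2\big)_+^3 .$$
These functions are admissible for some $\alpha>0$ that depends only on $L,M,\lambda$. They are positive on disjoint sets, so $\Pr_\theta(b_\theta(w)>0)\le2^{-d}\le1/4$.

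Every signed sum of them has $\|\cdot\|_{(q)}\le L$. Averaging over random signs gives $\mathbb E_\theta\|\Lambda b_\theta\|^2\le L^22^{-d}\le1/(4N)$. Lemma 5 applies with $c_0=\alpha/2$. ∎
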